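# MTM: First-Best Privacy Compensation in Differentially Private Federated Learning from One Validation Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentive mechanisms for differentially private federated learning usually collect bids, select clients and pay for privacy budgets. They pay information rents, and they trust clients to deliver the budgets they sold. We show that one validation record at the server removes both problems, up to a constant factor. In our Moving-Target Market (MTM), clients submit arbitrary model updates and are paid for moving the model toward a hidden target. Risk-neutral clients may have arbitrary private cost curves, arbitrarily correlated with their non-IID data, and may fabricate data or noise. For convex Lipschitz losses, every equilibrium meets an expected budget $B$ and has normalized excess risk at most $7\Gamma(B)$, where $\Gamma$ is an explicit functional of the cost distribution. Conversely, a server that knows all costs, controls all messages and pays only true costs has worst-case risk at least $\Gamma(B)/50$. Every truthful mechanism that pays on bids alone, including the Bayesian-optimal one, can need a polynomially larger budget than MTM. Realized payments in MTM can be large and negative, and we prove a lower bound on such stakes.

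## I. Introduction

Federated learning (FL) trains a model on data that remain with the clients [2]. Differential privacy (DP) limits what the clients' messages reveal, but the remaining leakage must be paid for. Xu, Zhang and Huang [1] observed that a few very sensitive clients, called *privacy stragglers*, can dominate this bill. Their mechanism JSAM elicits sensitivities and jointly chooses selection probabilities, privacy budgets and payments. It applies Myerson's method [3] to an upper bound on the training error.

They also note that the least sensitive client can be the most expensive one. This reflects a general constraint: in a truthful mechanism that pays on bids, expected payment never increases with the bid. Whatever is offered to a straggler must therefore be offered to everyone.

**Question 1:** *What accuracy can a given budget buy, over all mechanisms and training algorithms, and how much is lost because costs are private?*

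The same constraint causes a second difficulty. Noise is added on the client's device. A straggler can submit the lowest bid, collect the highest payment and send pure noise at no privacy cost.

**Question 2:** *How much more is lost when the server can check neither the data nor the noise?*

We prove that, given one validation record, both losses together amount to at most an absolute constant factor.

### A. Contributions

- *A mechanism without bids, selection or verification.* MTM meets its budget and its accuracy guarantee in every equilibrium, for every prior on the data (Theorem 1).
- *The first-best price of accuracy.* For every distribution of cost curves, no interactive protocol with complete information and obedient clients improves on this worst-case guarantee by more than a constant (Theorem 2).
- *Smooth non-convex losses.* A variant needs no knowledge of the cost distribution, and its bound holds for all exclusion thresholds at once (Theorem 3).
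- *Separation from bid-based mechanisms.* For regular cost distributions, accuracy $\alpha$ can cost $O(\alpha^{-2})$ in MTM and nearly $\alpha^{-3}$ in every bid-based mechanism (Theorem 4).

### B. Related Work

Table I summarizes the closest results.

**Table I. Comparison of mechanisms.**

| Mechanism | Private cost | Trusts messages? | Guarantee |
|---|---|---|---|
| JSAM [1] | Scalar | Yes | Optimizes a convergence bound |
| [5]–[8] | Scalar | Yes | Near-optimal among bid-based estimation mechanisms |
| [9] | Scalar | Yes | Optimal regret if data are sold at cost |
| [18] | Not modeled | No | Pays for test-loss improvement |
| **MTM** | Any curve | No | First-best up to a constant, in every equilibrium |

*1) Buying private data.* Ghosh and Roth [4] introduced privacy auctions, and Fallah et al. [5] designed Bayesian mechanisms for private mean estimation. Costs correlated with data are treated in [6]–[8], and data of unknown quality in [10]. Abernethy et al. [9] buy genuine examples for convex learning. Their optimal rate involves the mean square root of the cost, as our Corollary 2 does, but it holds in a variant where agents are paid exactly their costs.

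*2) Unverifiable contributions.* Peer comparison can induce informative private reports [11], [12], statistical effort [13] and cooperative gradient computation [14]. Payments against gradient manipulation appear in [15], [16]. To our knowledge, no earlier mechanism attains the complete-information rate for general convex learning when both costs and actions are hidden.

*3) Markets and techniques.* Our payment is a market scoring rule [17]. Abernethy and Frongillo [18] first paid for model updates in this way, Waggoner et al. [19] added privacy, and Frongillo et al. [20] related markets to stochastic descent. That correlated signals can remove rents is classical [21], [22], although those constructions use the joint distribution. Bounding all equilibria through one deviation follows price-of-anarchy arguments [23]. Auxiliary gradient sequences appear in the analysis of [24], and we remove the domain constraint as in [25]. Private federated lower bounds for fixed budgets include [26], [27]; ours uses the Fisher-information inequality of [28]. Our main new ingredient is to settle the market against a slowly moving gradient sequence, which one record estimates without bias.

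## II. Preliminary

### A. Federated Learning

There are $N$ clients, and client $k$ holds a dataset $\mathcal M_k$ of $M$ records. Models lie in the Euclidean ball $\mathcal W\subset\mathbb R^D$ of radius $R$ about the origin. Except in Theorem 3, the loss $\mathcal L(\cdot,z)$ is convex, with subgradients satisfying $\|\nabla\mathcal L(w,z)\|\le C$.

Clients are drawn independently from a population $P$. Their datasets may differ arbitrarily, and records within a dataset may be dependent. The objective is the population risk
$$F(w)=\mathbb E_P\Big[\frac1M\sum_{z\in\mathcal M}\mathcal L(w,z)\Big].$$
JSAM instead averages over the $N$ enrolled clients.

### B. Differential Privacy

A *channel* is a randomized map from datasets to messages.

**Definition 1.** A channel has *level* $\epsilon$ if it is $\epsilon^2/2$-zero-concentrated DP [29]. That is, its outputs on datasets differing in one record have Rényi divergence at most $r\epsilon^2/2$ at every order $r>1$.

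**Lemma 1** ([29]).

1. Adding $\mathcal N(0,(s/\epsilon)^2I)$ to a vector of $\ell_2$-sensitivity $s$ has level $\epsilon$.
2. For a channel of level $\epsilon$, the outputs on any two datasets have KL divergence at most $M^2\epsilon^2/2$.
3. Squared levels add under composition.

The noise calibration in [1] agrees with this one after rescaling $\epsilon$.

### C. Differentially Private Federated Learning

Define
$$\epsilon_0=\frac{2\sqrt D}{M},\qquad q(\epsilon)=\frac{\epsilon^2}{\epsilon^2+\epsilon_0^2},\qquad q(\infty)=1.$$
Suppose $g$ is the average over a dataset of vectors of norm at most $G$. Its sensitivity is at most $2G/M$, so its Gaussian release $\tilde g$ at level $\epsilon>0$ satisfies
$$\mathbb E[\tilde g\mid g]=g,\qquad \mathbb E[\|\tilde g\|^2\mid g]\le G^2/q(\epsilon).\tag{1}$$

## III. System Model

### A. Client Payoff

The private *type* of client $k$ is a nondecreasing cost curve $c_k:[0,\infty]\to[0,\infty]$ with $c_k(0)=0$. For *linear costs*, the case in [1], we write $c_k(\epsilon)=c_k\epsilon$. As in [1], DP protects the records and not the type.

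A population $P$ is any joint law of type and dataset whose type marginal is a fixed distribution $\mathcal G$. The population is drawn from a prior $\Pi$, which the clients know and the server need not know. Expectations include this draw.

The server holds one *validation record* $z_0$, chosen uniformly from the dataset of a further independent client. Our mechanism keeps it secret until training ends.

Given her type and the public history, a client chooses any channel, possibly at random. Fabricating data, changing the noise and staying silent are all such choices. If the channel has level $\epsilon_k$ and she is paid $\pi_k\in\mathbb R$, her payoff is
$$\mathbb E[\pi_k-c_k(\epsilon_k)].$$

**Definition 2.** A *$\xi$-equilibrium* is a strategy profile in which no client can raise her payoff by more than $\xi$.

Bayesian Nash equilibria are $0$-equilibria.

### B. Server Payoff

For an output $\hat w$, the excess risk is $\mathcal E=\mathbb E[F(\hat w)-\min_{\mathcal W}F]$. The server minimizes $\mathcal E$ subject to $\mathbb E\sum_k\pi_k\le B$. We also treat the weighted objective $\eta\mathcal E+\mathbb E\sum_k\pi_k$ used in [1].

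**Definition 3 (First best).** In a *full-control protocol*, the server knows $\Pi$, $z_0$ and all types. In each of finitely many rounds it picks a client and a channel, adaptively and possibly at random, and the client obeys. The realized budget $\epsilon_k$ is the square root of the sum of client $k$'s squared levels. The server pays only $\sum_kc_k(\epsilon_k)$.

Such a server can simulate any equilibrium of an individually rational mechanism at no greater expected cost.

## IV. Moving-Target Market Design

### A. MTM

**Algorithm 1 (MTM).** The inputs are a budget $B>0$ and an accuracy parameter $\gamma>0$. Set
$$\lambda=\frac{B}{R^2},\qquad \beta=\frac{R}{8CN\gamma},\qquad x_1=\hat y_0=0.$$
For $k=1,\dots,N$:

1. Publish $x_k$. Let $w_k$ be its projection onto $\mathcal W$. Let $\nu_k$ be the unit vector along $x_k-w_k$, or $0$ if $x_k=w_k$. Define $v_k(z)=\nabla\mathcal L(w_k,z)+C\nu_k$.
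2. Secretly move the target to $\hat y_k=\hat y_{k-1}-\beta v_k(z_0)$.
3. Receive any vector $m_k$ from client $k$, and set $x_{k+1}=x_k-m_k$.

Output $\hat w=\frac1N\sum_kw_k$, and then pay
$$\pi_k=\lambda\big(\|x_k-\hat y_k\|^2-\|x_{k+1}-\hat y_k\|^2\big).\tag{2}$$

Sending $m_k=0$ gives zero payment and zero cost, so participation is voluntary for every type and history.

Two simpler rules explain this design. Paying for lower validation loss is not enough for our argument, because a subgradient step need not lower a nonsmooth loss. Paying for progress toward the minimizer would require knowing the minimizer. The target $\hat y_k$ is a sum of gradients, so one record gives an unbiased estimate of its population version.

### B. The Price of Accuracy

For a type $c$ and $a\ge0$, let
$$\phi_c(a)=\sup_{\epsilon\ge0}\{a^2q(\epsilon)-c(\epsilon)/B\}\in[0,a^2].$$
With $c\sim\mathcal G$ and $a(\cdot)$ ranging over measurable functions of the type, define
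$$\Gamma(B)=\sup\Big\{\mathbb E\,a(c):\ 0\le a\le1,\ \ \mathbb E\,\phi_c(a(c))\le\frac1N\Big\}.\tag{3}$$

Here $a(c)$ is the strength of a signal carried by clients of type $c$. In the market, $\phi_c(a)$ is the normalized profit available from that signal. In the lower bound, it is the information obtainable about the signal, net of its cost. This double role makes the two bounds match.

## V. Analysis of MTM

### A. Guarantee in Every Equilibrium

The key lemma says that if a client earns little, the population gradient has little correlation with the direction she is paid to predict.

**Lemma 2.** Fix a $\xi$-equilibrium and a client $k$. Let $v(\cdot)$ be a map from records to vectors of norm at most $G$, determined by $m_1,\dots,m_{k-1}$, and let $\bar v$ be its population mean. Let $u$ be a vector determined by $P$ and $m_1,\dots,m_{k-1}$, with $U^2=\mathbb E\|u\|^2<\infty$.

Suppose that, for some $\lambda>0$, every strategy of client $k$ has expected payment $\lambda\mathbb E[2\langle u,m_k\rangle-\|m_k\|^2]$. Put $\sigma=(\mathbb E\pi_k+\xi)/\lambda$. Then some function $h$ of the type, with values in $[0,U]$, satisfies
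$$\mathbb E\langle\bar v,u\rangle\le G\,\mathbb Eh(c),\qquad \sigma\ge\mathbb E\sup_\epsilon\{q(\epsilon)h(c)^2-c(\epsilon)/\lambda\}\ge0.\tag{4}$$
Consequently,
$$\mathbb E\langle\bar v,u\rangle\le G\,\Gamma(B)\sqrt{\max\{U^2,\ B/\lambda,\ N\sigma\}}.\tag{5}$$

**Theorem 1.** Run MTM with any $\gamma\ge\Gamma(B)$. For every loss and prior, $\xi$-equilibria exist for all $\xi>0$. Every $\xi$-equilibrium with $0\le\xi\le B/(4N)$ satisfies
$$\mathbb E\sum_k\pi_k\le B,\qquad \mathcal E\le7\,CR\,\gamma.$$

The proofs are in Appendices A and B. We note three consequences.

- The server needs only an upper bound on one number, $\Gamma(B)$. It does not screen types, although they are infinite-dimensional.
- Clients select themselves. A straggler profits from contributing when the signal held by her type is worth her cost.
- The proof uses only that costs are nonnegative and that a Gaussian release costs *at most* $c_k(\epsilon)$. The curves may therefore overstate the true harm.

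### B. First-Best Optimality

Given a function $a$ from types to $[0,1]$, define the instance $\Pi_a$ as follows. Draw $\theta$ uniformly from $[-\frac1{10},\frac1{10}]^D$. A client of type $c$ holds $M$ copies of a vector $X\in\{\pm1\}^D$ with independent coordinates and mean $a(c)\theta$. The loss is $\mathcal L(w,z)=-C\langle w,z\rangle/\sqrt D$.

**Lemma 3.** On $\Pi_a$, every full-control protocol with $\sum_k\mathbb E[a(c_k)^2q(\epsilon_k)]\le2$ has $\mathcal E\ge CR\,\mathbb Ea(c)/41$.

**Theorem 2.** For all $\mathcal G,N,M,D$ and $B$, there are a linear loss and a prior on which every full-control protocol with $\mathbb E\sum_kc_k(\epsilon_k)\le B$ has
$$\mathcal E\ge CR\,\Gamma(B)/50.$$

Theorems 1 and 2 answer both questions. The minimax excess risk is $\Theta(CR\,\Gamma(B))$, whether costs and actions are hidden or not.

**Corollary 1.** Let $V^*$ be the worst case, over losses and priors, of the first-best weighted objective. For any $B>V^*$, MTM with $\gamma=\Gamma(B)$ has weighted objective at most $351B$ in every equilibrium covered by Theorem 1.

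**Corollary 2.** For linear costs, let $\Psi=\mathbb E\min\{1,\sqrt{2c\epsilon_0/B}\}$. Then
$$\max\{\Psi,N^{-1/2}\}\le\Gamma(B)\le\Psi+\sqrt{2/N}.$$
Hence the minimax excess risk is
$$\Theta\Bigg(CR\Bigg[\frac1{\sqrt N}+\mathbb E\min\Bigg\{1,\sqrt{\frac{c\sqrt D}{MB}}\Bigg\}\Bigg]\Bigg).$$

The proofs are in Appendix C. The formula identifies the true stragglers. A type contributes its whole probability mass, as if excluded, only when one release at level $\epsilon_0$ costs about the entire budget.

### C. Smooth Non-Convex Losses

Now let the loss be differentiable on $\mathbb R^D$, with gradients of norm at most $C$. Suppose that for every population, $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. Start at $w_1=0$, set $w_{k+1}=w_k-m_k$, and pay
$$\pi_k=\frac B\Delta\Big(\langle\nabla\mathcal L(w_k,z_0),m_k\rangle-\frac L2\|m_k\|^2\Big).$$
This is the rule of [18] with the loss decrease replaced by its quadratic lower bound. It does not use $\mathcal G$.

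**Theorem 3.** With linear costs, every $\xi$-equilibrium with $\xi\le B/(4N)$ has expected payment at most $B$. Moreover, for every threshold $t\ge0$,
$$\sqrt{\frac1N\sum_k\mathbb E\|\nabla F(w_k)\|^2}\le C\Pr(c>t)+\Bigg[C\sqrt{L\Delta}\Bigg(\sqrt{\frac5N}+2\sqrt{\frac{\epsilon_0}B}\,\mathbb E\big[\sqrt c\,\mathbf 1\{c\le t\}\big]\Bigg)\Bigg]^{1/2}.$$

The proof is in Appendix D. The bound has the same bias-plus-noise form as the objective of JSAM, but the server never chooses the threshold. We do not claim that this non-convex rate is optimal.

## VI. Comparison with Baselines

### A. Bid-Based Mechanisms

Assume linear costs. In a *bid-based mechanism*, budgets and payments are possibly random functions of the reported types, with finite interim means. They satisfy Bayesian incentive compatibility and interim individual rationality. The server may then run any full-control protocol within those budgets, so obedience is granted for free. JSAM belongs to this class.

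**Theorem 4.** Let $t>0$ and $p=\Pr(c\ge t)>0$. There is an instance on which every bid-based mechanism with expected payment at most $4\epsilon_0t/p$ has $\mathcal E\ge CR\,p/41$.

The proof is in Appendix E. To compare budgets, fix a target $\mathcal E\le\alpha CR$ with $\alpha\le1/42$, and let $N\ge392/\alpha^2$. By Theorem 1 and Corollary 2, MTM succeeds with
$$B=392\,\epsilon_0(\mathbb E\sqrt c)^2/\alpha^2.$$
Applying Theorem 4 with $p=42\alpha$ gives Table II.

**Table II. Budget for accuracy $\alpha$, in units of $\epsilon_0$.**

| Sensitivities | Every bid-based mechanism | MTM |
|---|---|---|
| $c=1$ with probability $42\alpha$, otherwise $0$ | $\Omega(1/\alpha)$ | $O(1)$ |
| $\Pr(c\ge t)=t^{-r}$ for $t\ge1$, with fixed $r\in(\frac12,1)$ | $\Omega(\alpha^{-1-1/r})$ | $O(\alpha^{-2})$ |

The second distribution has the increasing virtual cost $c+(c^{r+1}-c)/r$, so it satisfies the regularity assumption of [1].

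The separation does not come from our use of population risk. On the hard instances, the largest difference over $\mathcal W$ between $F$ and the $N$-client average has expectation at most $CR/\sqrt N$.

### B. Mechanisms with Small Stakes

The validation noise in (2) can be large. Given $P$ and the messages, $\hat y_k$ lies within $2C\beta N$ of its mean. So $\pi_k$ lies within $B\|m_k\|/(2R\gamma)$ of its mean, and a step of length $R\gamma$ can put $B/2$ at stake. Averaging $n$ validation records divides the conditional standard deviation by $\sqrt n$ and leaves the equilibria unchanged.

With one record, a guarantee for every equilibrium requires large stakes.

**Proposition 1.** Let all clients have cost $c\epsilon$, and let $0<\alpha\le1/2$. Consider a mechanism in which clients speak once each, in order, from finite message sets, and $z_0$ is used only afterwards.

1. If each client's payment lies in an interval of length at most $4c/(M\alpha^2)$, some instance has an equilibrium with $\mathcal E\ge\alpha CR/2$.
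2. Without a validation record, some instance has an equilibrium with $\mathcal E=CR$, whatever the payments.

The proof is in Appendix F. The threshold in part 1 is of order $B/\sqrt D$, where $B$ is the budget MTM needs for accuracy $\alpha$.

## VII. Conclusion

We determined, up to an absolute constant, the accuracy that a budget buys in convex private federated learning, for every distribution of cost curves. One validation record suffices to attain it in every equilibrium, without learning the costs or checking the messages. Mechanisms that pay on bids can be polynomially more expensive.

The result assumes risk-neutral clients who share a prior, can cover negative payments and do not collude. The budget holds in expectation, and optimality is in the worst case over data priors. Risk aversion, collusion, and a convex mechanism that needs no estimate of $\Gamma(B)$ are not addressed here.

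## Appendix

### A. Proof of Lemma 2

Let $g$ be the average of $v$ over $\mathcal M_k$, and define
$$h(c)=\frac1G\big(\mathbb E[\langle g,u\rangle\mid c_k=c]\big)_+.$$
Every population has type marginal $\mathcal G$, so $c_k$ is independent of $(P,m_1,\dots,m_{k-1})$. Hence $h\le\mathbb E\|u\|\le U$. Given $P$ and the history, $g$ has mean $\bar v$. Therefore $\mathbb E\langle\bar v,u\rangle=\mathbb E\langle g,u\rangle\le G\,\mathbb Eh(c)$.

A client of type $c$ can form the Gaussian release $\tilde g$ at level $\epsilon$ and send
$$m=\frac{q(\epsilon)h(c)}{G}\,\tilde g,$$
with $m=0$ if $\epsilon=0$. By (1),
$$\mathbb E[2\langle u,m\rangle-\|m\|^2\mid c_k=c]\ge2q(\epsilon)h(c)^2-q(\epsilon)h(c)^2=q(\epsilon)h(c)^2.$$
This deviation gives type $c$ a payoff of at least $\lambda q(\epsilon)h(c)^2-c(\epsilon)$.

Since $q$ is continuous and $c$ is nondecreasing, the supremum of this expression can be taken over rational $\epsilon$. Let each type use the best of the first $n$ rationals, starting with $0$, and let $n\to\infty$. The equilibrium payoff is at most $\mathbb E\pi_k$, so monotone convergence gives (4).

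For (5), let $K^2=\max\{U^2,B/\lambda,N\sigma\}$ and $a=h/K\in[0,1]$. Since $K^2/B\ge1/\lambda$,
$$\mathbb E\phi_c(a(c))=K^{-2}\,\mathbb E\sup_\epsilon\{q(\epsilon)h(c)^2-K^2c(\epsilon)/B\}\le\frac{\sigma}{K^2}\le\frac1N.$$
Thus $a$ is feasible in (3), and $\mathbb Eh\le K\Gamma(B)$. ∎

### B. Proof of Theorem 1

*Step 1: expected payments and existence.* Let $\bar v_k$ be the population mean of $v_k$, and put
$$y_k=-\beta\sum_{j\le k}\bar v_j,\qquad u_k=x_k-y_k.$$
Given $P$, the record $z_0$ is independent of all messages, under any strategies. So $\hat y_k$ has conditional mean $y_k$. The payment (2) is affine in $\hat y_k$, which gives
$$\mathbb E\pi_k=\lambda s_k,\qquad s_k=\mathbb E\big[\|u_k\|^2-\|u_k-m_k\|^2\big].$$

If $u_k$ is square integrable, the payoff of client $k$ is bounded above. Any strategy with payoff at least $-\xi$ then has square-integrable $m_k$, which makes $u_{k+1}$ square integrable. Silence earns $0$, so by induction all second moments are finite in a $\xi$-equilibrium. The payoff of client $k$ depends only on the strategies of clients $1,\dots,k$. Choosing $\xi$-best responses in order therefore yields a $\xi$-equilibrium for every $\xi>0$.

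*Step 2: the distance to the target.* Fix a $\xi$-equilibrium with $\xi\le B/(4N)$. Write
$$U_k^2=\mathbb E\|u_k\|^2,\qquad H_k=\big(\mathbb E\langle\bar v_k,u_k\rangle\big)_+,\qquad \sigma_k=s_k+\xi/\lambda\ge0.$$
With $u_0=m_0=0$, we have $u_{k-1}-m_{k-1}=u_k-\beta\bar v_k$. Taking expected squared norms and dropping $\beta^2\|\bar v_k\|^2$ gives
$$U_k^2\le U_{k-1}^2-s_{k-1}+2\beta H_k.$$
Let $Z=2\beta\sum_kH_k+R^2/4$. Sum the last inequality, and use $N\xi/\lambda\le R^2/4$, $\sigma_j\ge0$ and $s_N\le U_N^2$. We obtain
$$U_k^2\le Z\ \text{ for all }k,\qquad \sum_k\sigma_k\le Z.\tag{6}$$

*Step 3: the budget.* Let $Y=\max\{Z,R^2\}$. Apply (5) with $G=2C$ and $B/\lambda=R^2$. By (6), $H_k\le2C\gamma\sqrt{Y+N\sigma_k}$. Jensen's inequality and (6) give
$$\frac1N\sum_kH_k\le2C\gamma\sqrt{2Y}.\tag{7}$$
Substituting the value of $\beta$,
$$Z\le\frac R2\sqrt{2Y}+\frac{R^2}4\le\Big(\frac1{\sqrt2}+\frac14\Big)Y<Y.$$
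Hence $Y=R^2$, and $\mathbb E\sum_k\pi_k\le\lambda Z\le B$.

*Step 4: the risk.* Let $w^*$ minimize $F$ on $\mathcal W$. Write $\bar v_k=g_k+C\nu_k$, where $g_k$ is a subgradient of $F$ at $w_k$ with $\|g_k\|\le C$. Then
$$\langle\bar v_k,x_k-w^*\rangle=\langle g_k,w_k-w^*\rangle+\big(\langle g_k,x_k-w_k\rangle+C\|x_k-w_k\|\big)+C\langle\nu_k,w_k-w^*\rangle.$$
The second term is nonnegative by Cauchy–Schwarz, and the third by the projection property. So the left side is at least $F(w_k)-F(w^*)$.

Next, $\beta\bar v_k=y_{k-1}-y_k$ implies
$$2\beta\langle\bar v_k,y_k-w^*\rangle\le\|y_{k-1}-w^*\|^2-\|y_k-w^*\|^2.$$
Since $x_k-w^*=u_k+(y_k-w^*)$, summing gives
$$\sum_k\big(F(w_k)-F(w^*)\big)\le\sum_k\langle\bar v_k,u_k\rangle+\frac{R^2}{2\beta}.$$
By convexity and (7), $\mathcal E\le(2\sqrt2+4)\,CR\gamma\le7CR\gamma$. ∎

### C. Proofs of Lemma 3, Theorem 2 and the Corollaries

**Lemma 3.** On $\Pi_a$,
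$$\mathcal E=\frac{C\,\mathbb Ea(c)}{\sqrt D}\,\mathbb E\big[R\|\theta\|-\langle\theta,\hat w\rangle\big],\qquad \mathbb E\|\theta\|\ge\frac{\mathbb E\|\theta\|_1}{\sqrt D}=\frac{\sqrt D}{20}.\tag{8}$$

Give the validation record index $0$, so $X_0=z_0$. Let $\mathbb E_\theta$ denote expectation given $\theta$ and the types $c_0,\dots,c_N$, and put $a_k=a(c_k)$. Let the transcript $T$ consist of the server's coins, $X_0$ and all messages.

The score $S_k=\nabla_\theta\log\Pr(X_k\mid\theta,c_k)$ has coordinates
$$S_{kj}=\frac{a_kX_{kj}}{1+a_k\theta_jX_{kj}}.$$
Under $\mathbb E_\theta$ they are independent and centered, with $S_{kj}^2\le\kappa a_k^2$ for $\kappa=100/81$. Put $S=\sum_{k=0}^NS_k$.

*Step 1: information adds over clients.* The likelihood of each message involves only one $X_k$. So under $\mathbb E_\theta$ the $X_k$ remain independent given any prefix of $T$. For $k\ne l$, it follows that
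$$\mathbb E_\theta\big\langle\mathbb E_\theta[S_k\mid T],\mathbb E_\theta[S_l\mid T]\big\rangle=\mathbb E_\theta\langle S_k,S_l\rangle=0.$$
Hence
$$J:=\mathbb E\|\mathbb E_\theta[S\mid T]\|^2=\sum_{k=0}^N\mathbb E\|\mathbb E_\theta[S_k\mid T]\|^2.$$

*Step 2: one client.* Fix $k\ge1$. Let $T'$ be $T$ stopped just before the first message that would take her accumulated budget above $\epsilon_0$.

Apply the chain rule to the conditional mutual information $I_\theta(X_k;T')$. The server's coins, $X_0$ and the other clients' messages contribute zero, by conditional independence. A message from client $k$ at level $e$ contributes at most $M^2e^2/2$, by Lemma 1 and convexity of KL divergence. Thus
$$I_\theta(X_k;T')\le\frac{M^2}2\,\mathbb E_\theta\min\{\epsilon_k^2,\epsilon_0^2\}\le4D\,\mathbb E_\theta q(\epsilon_k),$$
where we used $M^2\epsilon_0^2=4D$ and $\min\{x,1\}\le2x/(1+x)$.

Hoeffding's lemma gives $\log\mathbb E_\theta e^{\langle b,S_k\rangle}\le\kappa a_k^2\|b\|^2/2$ for all $b$. Apply the Donsker–Varadhan inequality to the posterior of $X_k$ given $T'$, and optimize over $b$. This yields
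$$\mathbb E_\theta\|\mathbb E_\theta[S_k\mid T']\|^2\le2\kappa a_k^2I_\theta(X_k;T')\le8\kappa Da_k^2\,\mathbb E_\theta q(\epsilon_k).$$

The event $\{\epsilon_k\le\epsilon_0\}$ is determined by $T'$, and on it $T'=T$. Its complement has probability at most $2\mathbb E_\theta q(\epsilon_k)$, and there we use $\|S_k\|^2\le\kappa Da_k^2$. Together,
$$\mathbb E_\theta\|\mathbb E_\theta[S_k\mid T]\|^2\le10\kappa Da_k^2\,\mathbb E_\theta q(\epsilon_k).$$
The validation record contributes at most $\kappa D$. By the hypothesis of the lemma, $J\le21\kappa D\le26D$.

*Step 3: from information to risk.* For fixed types, $\mathbb E_\theta\hat w_j$ is a polynomial in $\theta$, whose derivative in $\theta_j$ is $\mathbb E_\theta[\hat w_j(S)_j]$. Integration by parts under the uniform prior gives
$$\mathbb E\langle\theta,\hat w\rangle=\mathbb E\sum_j\frac{10^{-2}-\theta_j^2}{2}\,\hat w_j\,\mathbb E_\theta[(S)_j\mid T]\le\frac{R\sqrt J}{200}\le0.0255\,R\sqrt D.$$
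By (8), $\mathcal E\ge0.0245\,CR\,\mathbb Ea(c)\ge CR\,\mathbb Ea(c)/41$. ∎

**Theorem 2.** Choose $a$ feasible in (3) with $\mathbb Ea(c)\ge\frac{41}{50}\Gamma(B)$. By the definition of $\phi$,
$$a(c_k)^2q(\epsilon_k)\le\phi_{c_k}(a(c_k))+c_k(\epsilon_k)/B.$$
Summing and taking expectations bounds the left side by $2$. Lemma 3 applies. ∎

**Corollary 1.** On the instance of Theorem 2 for budget $B>V^*$, some full-control protocol has weighted objective at most $B$. Its cost is then at most $B$, so $\eta CR\,\Gamma(B)/50\le B$. By Theorem 1, the objective of MTM on any instance is at most $B+7\eta CR\,\Gamma(B)\le351B$. ∎

**Corollary 2.** Put $\tau_c=2c\epsilon_0/B$. Since $q(\epsilon)\le\min\{1,\epsilon/(2\epsilon_0)\}$ and $q(\epsilon_0)=1/2$,
$$\tfrac12(a^2-\tau_c)_+\le\phi_c(a)\le(a^2-\tau_c)_+.$$
So both $a=\min\{1,\sqrt{\tau_c}\}$ and $a=N^{-1/2}$ are feasible in (3). Conversely, any feasible $a$ satisfies
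$$a\le\min\{1,\sqrt{\tau_c}\}+\sqrt{2\phi_c(a)}.$$
Jensen's inequality gives $\mathbb Ea\le\Psi+\sqrt{2/N}$. ∎

### D. Proof of Theorem 3

By smoothness, $\mathbb E\pi_k\le\frac B\Delta\mathbb E[F(w_k)-F(w_{k+1})]$. These bounds sum to at most $B$.

Apply Lemma 2 with
$$v=\nabla\mathcal L(w_k,\cdot),\qquad G=C,\qquad u=\nabla F(w_k)/L,\qquad \lambda=BL/(2\Delta).$$
Then $\sum_k\sigma_k\le5B/(4\lambda)=5\Delta/(2L)$. Write $A_k^2=\mathbb E\|\nabla F(w_k)\|^2$, so that $h\le A_k/L$.

Taking $\epsilon\in\{0,\epsilon_0\}$ in (4) gives $\mathbb E(h^2-2c\epsilon_0/\lambda)_+\le2\sigma_k$. Splitting the types at $t$, we get
$$\frac{A_k^2}{CL}\le\mathbb Eh\le\frac{A_k}L\Pr(c>t)+\sqrt{2\sigma_k}+\sqrt{\frac{2\epsilon_0}\lambda}\,\mathbb E\big[\sqrt c\,\mathbf 1\{c\le t\}\big].$$
Let $A^2=\frac1N\sum_kA_k^2$. Averaging over $k$ and applying Jensen's inequality yields
$$A^2\le CA\Pr(c>t)+C\sqrt{L\Delta}\Big(\sqrt{5/N}+2\sqrt{\epsilon_0/B}\;\mathbb E\big[\sqrt c\,\mathbf 1\{c\le t\}\big]\Big).$$
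The claim follows because $A^2\le bA+e$ implies $A\le b+\sqrt e$ for $b,e\ge0$. ∎

### E. Proof of Theorem 4

Let $\bar\pi_k(c)$ and $\bar\epsilon_k(c)$ be the interim payment and budget. For $c<c'$, adding the two incentive constraints gives $\bar\epsilon_k(c)\ge\bar\epsilon_k(c')$. The constraint for type $c$ then gives
$$\bar\pi_k(c)-\bar\pi_k(c')\ge c\big(\bar\epsilon_k(c)-\bar\epsilon_k(c')\big)\ge0.$$
Individual rationality and this monotonicity imply
$$t\,\mathbb E[\epsilon_k\mathbf 1\{c_k\ge t\}]\le\mathbb E[\pi_k\mathbf 1\{c_k\ge t\}]\le p\,\mathbb E\pi_k.$$
Take $a(c)=\mathbf 1\{c\ge t\}$. Since $q(\epsilon)\le\epsilon/(2\epsilon_0)$,
$$\sum_k\mathbb E[a(c_k)^2q(\epsilon_k)]\le\frac{p}{2\epsilon_0t}\,\mathbb E\sum_k\pi_k\le2.$$
Realized budgets do not exceed the allocated ones, so Lemma 3 applies. ∎

### F. Proof of Proposition 1

Let $\theta=\pm1$ be uniform. Each client holds $M$ copies of a sign $X$ with mean $\alpha\theta$. The loss is $-Cz$ times the first coordinate of $w$.

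Restrict all clients to messages that do not depend on their data. The restricted game is finite, so it has an equilibrium. We show that this remains an equilibrium of the full game.

Suppose that after some history, client $k$ uses a channel of level $\epsilon$, with output laws $Q_\pm$ on the two possible datasets. Let $\bar Q=(Q_++Q_-)/2$. Since $\mathbb E[X_k\mid z_0]=\alpha^2z_0$, her message has conditional law
$$\bar Q+\tfrac12\alpha^2z_0\,(Q_+-Q_-).$$
By Lemma 1 and Pinsker's inequality, this is within $\alpha^2M\epsilon/4$ of $\bar Q$ in total variation. Her expected payment therefore exceeds that from sending $\bar Q$ by at most $c\epsilon$, which is her privacy cost. Sending $\bar Q$ is allowed in the restricted game, so the deviation is not profitable.

In this equilibrium, $\hat w$ depends on $\theta$ only through $z_0$, and $|\mathbb E[\theta\mid z_0]|=\alpha$. Hence $\mathcal E\ge CR\,\alpha(1-\alpha)\ge\alpha CR/2$.

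Without a validation record, any channel earns the same payment as $\bar Q$, and $\hat w$ is independent of $\theta$. The same instance with $\alpha=1$ gives $\mathcal E=CR$. ∎
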